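# The Price of Beating the Oracle: Tight Bounds for Maximum Mean Estimation with Many Best Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the largest of $K$ means can be estimated from $N$ samples per distribution when $s$ distributions tie for best and the others trail by at least $\Delta$. The HAVER estimator of Nguyen, Barrett and Jun beats the oracle error $1/N$ by a factor of about $s$ once $N\gtrsim\Delta^{-2}\log(K/\Delta)$. We determine how far this guarantee can be improved. For sub-Gaussian distributions, $s\le K/2$ and $\Delta\le1$, beating the oracle by a factor $A\in[\log^4K,\,cs]$ takes
$$N\asymp\frac{\log^4(AK/s)}{\Delta^2\log^3K}+\frac{\log(AK/s)}{\sqrt\Delta}$$
samples, and one estimator attains this without knowing $s$, $\Delta$ or $A$. HAVER's condition is thus nearly necessary for the full gain, but large gains begin when the gap is still a vanishing fraction of the standard error. For Gaussian distributions we also find the exact exponent of the minimax error. If $s\asymp K^\kappa$ with $\kappa\le0.42$, the full gain has the sharp threshold $N\Delta^2=2\log(K/s)$. If $\kappa\ge0.6$, the threshold is strictly larger.

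## 1 Introduction

In *maximum mean estimation* (MME), a learner receives samples from $K$ distributions, called arms, and must report the value of the largest mean. The task occurs in every backup of Q-learning and Monte Carlo tree search, where the upward bias of the largest sample mean is a known difficulty (van Hasselt, 2010).

Nguyen, Barrett and Jun (2025) compare estimators with an oracle that is told a best arm and returns its sample mean. With $N$ samples per arm, the oracle has mean squared error (MSE) at most $1/N$. Their estimator HAVER averages the arms that look competitive, and it always matches this rate up to logarithms. It can also beat it. If $s$ arms are optimal and the rest have gaps at least $\Delta$, then HAVER has MSE $\tilde O(1/(sN))$ provided $N\gtrsim\Delta^{-2}\log(K/\Delta)$.

At that sample size every arm can be classified correctly. This leaves two questions.

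- **Q1:** Are that many samples needed for the $s$-fold gain?
- **Q2:** How much can be gained when individual arms cannot be classified?

Our main contribution is a pair of matching bounds that answers both. For Q1, order $\Delta^{-2}\log K$ samples are necessary and sufficient. For Q2, suppose for illustration that half of the arms are optimal and $N\ge\log K$. The minimax MSE is then
$$\frac1{KN}+\frac1N\exp\Big(-\Theta\big((N\Delta^2)^{1/4}\log^{3/4}K\big)\Big)$$
up to logarithmic factors. The gain can therefore exceed every power of $\log K$ while $N\Delta^2\to0$.

For Gaussian arms we go further and determine the constant in the exponent. This yields sharp thresholds. It also gives instances on which HAVER's error is $K^{1-o(1)}$ times the minimax error.

Both of our estimators rest on one observation. If $F\le0$ on $(-\infty,\xi]$, then
$$\sum_{i=1}^KF(\mu_i)>0\quad\Longrightarrow\quad\max_i\mu_i>\xi. \tag{1}$$
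The sum can be estimated without deciding which arms are optimal. One needs an $F$ that is small on the suboptimal means, grows quickly across the gap, and has an unbiased estimate of low variance. Our lower bounds show that nothing does better.

## 2 Problem Definition and Preliminaries

**Notations.** We write $x_+=\max(x,0)$, $T_d$ for the Chebyshev polynomial of degree $d$, and $\nabla^2$ for the distributional Laplacian. Complex numbers are written $z=x+iy$. The positive constants $c,C$ may change from line to line. They are universal, except in the proofs for Section 5, where they may depend on the fixed parameters. Throughout, $K$ exceeds a universal constant.

**The MME problem.** Arm $i\in[K]$ has mean $\mu_i$ and provides i.i.d. samples $X_{i,1},\dots,X_{i,N}$. The arms are independent and 1-sub-Gaussian: $\mathbb Ee^{t(X_{i,1}-\mu_i)}\le e^{t^2/2}$ for all $t$. The target is $\theta=\max_i\mu_i$, and $\mathrm{MSE}(\hat\mu)=\mathbb E(\hat\mu-\theta)^2$.

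**Instances with many best arms.** Let $\mathcal C(s,\Delta)$ be the set of instances in which at least $s$ arms have mean $\theta$ and every suboptimal arm has mean at most $\theta-\Delta$. These are the $K^*$-best instances of Nguyen et al. (2025) with $K^*\ge s$. The minimax error is
$$R(s,\Delta)=\inf_{\hat\mu}\sup_{\mathcal C(s,\Delta)}\mathrm{MSE}(\hat\mu).$$
In Sections 3 and 4 we assume $1\le s\le K/2$ and $0<\Delta\le1$, and we use
$$L=\min\{N,\log K\},\qquad\sigma=\sqrt{L/N},\qquad\lambda=L\sqrt{\Delta/\sigma}=(N\Delta^2)^{1/4}L^{3/4}.$$

## 3 Warmup: A Lower Bound via Moment Matching

Suppose all means lie in a window of width $\sigma$. The data then reveal only about $L$ moments of their empirical distribution. A shift of the best arms can be hidden by rearranging the other arms so that these moments are unchanged. The amount of rearranging needed is set by the growth of a degree-$L$ Chebyshev polynomial across the gap, which is $e^{\Theta(\lambda)}$.

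**Theorem 1.** *For all $N\ge1$,*
$$R(s,\Delta)\ge\frac cN\left(\frac1s+\frac1{L^3}\min\Big\{1,\ \frac{K^2}{s^2}e^{-52\lambda}\Big\}\right).$$

The proof is in Appendix B. The bound applies even to estimators that know $s$ and $\Delta$.

## 4 Matching the Lower Bound: CHAVER (Chebyshev Head AVERaging)

With sample splitting, a head average can only be biased downward. We correct it with a lower confidence bound built from (1). Let $d=\lfloor c_0L\rfloor$ and $m=2d+1$, where the universal constant $c_0$ is fixed in Lemma 12. For $0<D\le1$, define
$$f_D(x)=\frac{2x}{x+D}\Big[T_m\Big(1+\frac{x+D}2\Big)-1\Big]=x\prod_{j=1}^d\Big(x+D+4\sin^2\frac{\pi j}m\Big)^2. \tag{2}$$
The two expressions agree because they are monic polynomials with the same roots. Denote these roots, with multiplicity, by $a_{D,1},\dots,a_{D,m}\in[-5,0]$. Note that $f_D\le0$ on $(-\infty,0]$.

> **Algorithm 1: CHAVER**
>
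> Set $n=\lfloor N/2\rfloor$ and $\gamma=\sqrt{10\log(K)/n}$.
>
> 1. For each arm, take two disjoint batches of $n$ samples, with means $\hat\mu_i^{(1)}$ and $\hat\mu_i^{(2)}$.
> 2. Let $\mathcal H=\{i:\hat\mu_i^{(1)}\ge\max_j\hat\mu_j^{(1)}-2\gamma\}$, and let $\hat\mu^{\mathcal H}$ be the average of $\hat\mu_i^{(2)}$ over $\mathcal H$. If $d=0$, output $\hat\mu^{\mathcal H}$.
> 3. From the second batch of arm $i$, take $m$ disjoint blocks of $\lfloor n/m\rfloor$ samples, with means $Z_{i,1},\dots,Z_{i,m}$.
> 4. For $\xi\in(\sigma/K)\mathbb Z$ and $D\in\{1/K,2/K,\dots,1\}$, let
> $$V(\xi,D)=\sum_{i=1}^K\mathbf 1\{\hat\mu_i^{(1)}\ge\xi-\sigma\}\prod_{j=1}^m\Big(\frac{Z_{i,j}-\xi}\sigma-a_{D,j}\Big).$$
> 5. Let $\hat\xi=\sup\{\xi:V(\xi,D)>K\text{ for some }D\}$, with $\sup\emptyset=-\infty$.
>
> **Output:** $\max\{\hat\mu^{\mathcal H},\hat\xi\}$.

**Theorem 2.** *Let $N\ge2$. CHAVER has MSE at most $C\log(K)/N$ on every instance. If $\lambda\ge C\log(K/s)$, then on $\mathcal C(s,\Delta)$ it achieves*
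$$\mathrm{MSE}\le\frac CN\Big(\frac1s+\frac{e^{-c\lambda}}{L^3}\Big).$$

The proof is in Appendix C. Together, the two theorems give the sample complexity of beating the oracle up to universal constants.

**Corollary 3.** *Let $\log^4K\le A\le cs$, and let $N^*$ be the least $N$ for which $R(s,\Delta)\le1/(AN)$. Then*
$$N^*\asymp\frac{\log^4(AK/s)}{\Delta^2\log^3K}+\frac{\log(AK/s)}{\sqrt\Delta}.$$
*CHAVER has MSE at most $1/(AN)$ on $\mathcal C(s,\Delta)$ for every $N\ge CN^*$.*

All corollaries are proved in Appendix A.

**The case of full acceleration.** For $A\asymp s$ we get $N^*\asymp\Delta^{-2}\log K$. So the term $\log(1/\Delta)$ can be removed from HAVER's condition, and only constants can be improved beyond that. If $s\le K^{0.99}$, the same order of samples is needed even for $A=\log^4K$.

**The case of a constant fraction of best arms.** For $s\asymp K$, smaller gains are much cheaper. If $N\ge\log K$, any fixed power of $\log K$ is gained at $N\Delta^2\asymp(\log\log K)^4/\log^3K$. If $N\le\log K$, the error decays like $e^{-\Theta(N\sqrt\Delta)}$, whereas the probability of misclassifying one arm decays like $e^{-\Theta(N\Delta^2)}$.

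## 5 The Exact Exponent: SPM (Smallest Plausible Maximum)

We now take the arms to be $\mathcal N(\mu_i,1)$ and write $R_G$ for the minimax error over the Gaussian members of $\mathcal C(s,\Delta)$. Fix $\kappa\in(0,1]$ and $r>0$, and let $K\to\infty$ with
$$s=\lfloor K^\kappa/2\rfloor,\qquad N\Delta^2=r^2\ell,\qquad\ell=\log K.$$

Multiply all means and sample means by $\sqrt{N/\ell}$. The sample means become $Y_i\sim\mathcal N(\mu_i,1/\ell)$, and the gap becomes $r$. For an interval $I$ and a vector $\mu'\in\mathbb R^K$, let $\hat\Lambda(I)=\#\{i:Y_i\in I\}$, and let $\Lambda_{\mu'}(I)$ be its expectation under $\mu'$. Call $\mu'$ *plausible* if
$$\Big|\sqrt{\hat\Lambda(I)}-\sqrt{\Lambda_{\mu'}(I)}\Big|\le\ell\quad\text{for every interval }I.$$
SPM takes the infimum of $\max_i\mu_i'$ over plausible $\mu'$, with $\inf\emptyset=\infty$. It clips this value to $[\max_iY_i-4,\max_iY_i+4]$ and undoes the scaling. It uses neither $\kappa$ nor $r$.

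The exponent is the value of an obstacle problem. Define
$$\omega(t)=\max\Big\{1-\frac{(t+r)_+^2}2,\ \kappa-\frac{t^2}2\Big\},\qquad\psi(x)=\max_t\frac{-\omega(t)-(t-x)^2}2,\qquad\Psi(z)=\psi(x)+\frac{y^2}2.$$
Let $\mathcal S=(-\infty,-r]$. A subharmonic function $u$ on $\mathbb C$ is *admissible* if $u\le\Psi$ everywhere and $u\le-1$ on $\mathcal S$. Put
$$U=\sup\{u(0):u\text{ admissible}\},\qquad\rho(\kappa,r)=2(\kappa+U)_+.$$

**Theorem 4.** *For every $\kappa\in(0,1]$ and $r>0$,*
$$R_G=\frac{K^{-\rho(\kappa,r)+o(1)}}N,$$
*and SPM attains this rate.*

The proof is in Appendix D. To state its consequences, let $t_0=(1-\kappa)/r-r/2$ and
$$\rho_0(\kappa,r)=\begin{cases}(2\kappa-1+r^2)_+,&r^2\le\frac23(1-\kappa),\\ (\kappa-t_0^2/2)_+,&\frac23(1-\kappa)\le r^2\le2(1-\kappa),\\ \kappa,&r^2\ge2(1-\kappa).\end{cases}$$
The classes are nested, so $\rho$ is nondecreasing in $r$. The threshold for the full gain $s^{1-o(1)}$ is $r_*(\kappa)=\inf\{r:\rho(\kappa,r)=\kappa\}$.

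**The case of few best arms.**

**Corollary 5.** *We always have $\rho\le\rho_0$. If $\kappa\le1/3$, then $\rho=\rho_0$ for all $r$. If $\kappa\le\frac{\pi^2-4}{\pi^2+4}\approx0.423$, then $r_*(\kappa)^2=2(1-\kappa)$.*

**The case of many best arms.**

**Corollary 6.** *If $1-4/\pi^2<\kappa<1$, where $1-4/\pi^2\approx0.595$, then $r_*(\kappa)^2>2(1-\kappa)$.*

For $\kappa=1$, define $\Gamma(x)=1$ when $x\ge2/\pi$, and otherwise
$$\Gamma(x)=\frac{2\varphi}\pi+x\cot\varphi,\qquad\text{where }x=\frac2\pi(1-\varphi\cot\varphi),\quad0<\varphi<\frac\pi2.$$

**Corollary 7.** *We have $\Gamma(r)\le\rho(1,r)\le\Gamma(\sqrt2\,r)$. In particular, $2/\pi^2\le r_*(1)^2\le4/\pi^2$.*

**Interpretation of Theorem 4.** With $\theta=0$, about $K^{\omega(t)}$ sample means may fall near $t$. A statistic $\sum_ig(Y_i)$ thus has noise $K^{o(1)}$ when $|g|\le K^{-\omega/2}$. The mean of $g(Y_i)$ is then an entire function $F(\mu_i)$ of size at most about $K^{\Psi}$. The suboptimal arms contribute bounded bias when $|F|\le1/K$ on $\mathcal S$. These are the two constraints on $u=\log_K|F|$. As $r\to0$ we have $\Gamma(r)\sim\sqrt{32r/(3\pi)}$, which agrees with $\lambda=\sqrt r\log K$ in Theorems 1 and 2.

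To compare with HAVER, let half of the arms have gap exactly $\sqrt{\log(K)/N}$. HAVER's confidence width is at least twelve times this gap. With high probability it averages all arms, so its MSE is at least $c\log(K)/N$. By Corollary 7, SPM has MSE at most $K^{-1+o(1)}/N$ on the same instance.

## 6 Related Work

**Maximum mean estimation.** The oracle benchmark, head averaging and the $K^*$-best instances come from Nguyen et al. (2025), whose lower bound concerns only the largest sample mean. Selecting on one batch and evaluating on another follows van Hasselt (2010). Goldenshluger and Tsybakov (2004) and Wang et al. (2022) estimate the endpoint of a population of means under tail conditions, without a gap.

**Contamination and deconvolution.** The closest work is Carpentier et al. (2021), who solve the Gaussian problem with no gap. For $N=1$ and $s\le K/2$, their minimax absolute error is of order $\log^2(K/s)/\log^{3/2}K$. Ties alone therefore give at most a $\log^3K$ gain in MSE. Their estimator inverts Chebyshev tests and their lower bound matches moments. Sections 3 and 4 build on both ideas, adding the dependence on the gap and allowing unknown noise distributions.

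Nguyen, Le, Bariletto and Ho (2026) show that an isolated atom of a compactly supported mixing distribution can be located under Gaussian noise at the minimax rate $\exp(-\Theta(\log K/\log\log K))$. That rate is for fixed support, mass and gap, and the constant in its exponent is left open. Here all three vary with $K$. Our means may spread over $\sqrt{\log K}$ standard errors, which changes the exponent to $\log^{3/4}K$ at fixed $N\Delta^2$.

The region $\rho_0>0$ is bounded by the detection boundary of Ingster (1997) and Donoho and Jin (2004). The curve $r^2=2(1-\kappa)$ is the threshold for almost full support recovery (Genovese et al., 2012). By Corollary 6, such recovery does not suffice for the full gain when $\kappa$ is large.

**Techniques.** Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) use Chebyshev growth across a gap to estimate support size, and Han et al. (2018) localize moment estimates by sample splitting. SPM minimizes a functional over a confidence set, as do Donoho (1988) and Brennan et al. (2020). The duality in Appendix D is in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The passage from subharmonic to entire functions is Hörmander's, and Lemma 8 uses the classical hodograph method.

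## 7 Conclusion and Future Work

We have determined the number of samples needed to beat the oracle on instances with many best arms, and the exact error exponent for Gaussian arms. Several questions remain. We have no closed form for $\rho$ in general, and we do not know whether $r_*^2=2(1-\kappa)$ for $\kappa$ between $0.423$ and $0.595$. The upper bound in Theorem 4 uses Gaussianity, and all our results assume equal sample sizes. We have not tuned CHAVER's constants or given an efficient implementation of SPM.

# Appendix

## A The Corollaries

### A.1 Proof of Corollary 3

Let $B=\log(AK/s)$. If $\lambda\ge CB$ with $C$ large, Theorem 2 gives $N\cdot\mathrm{MSE}\le1/A$. If $\lambda\le B/416$, Theorem 1 and $L^3\le A^{3/4}$ give
$$NR\ge cL^{-3}A^{-1/8}\ge cA^{-7/8}>1/A.$$
Finally, for any $v>0$, the inequality $\lambda\ge v$ is equivalent to $N\ge\max\{v/\sqrt\Delta,\ v^4/(\Delta^2\log^3K)\}$. ∎

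### A.2 Proof of Corollary 5

We first compute the obstacle. The branches of $\omega$ cross at $t_0>-r$, and $\omega(t)+t^2$ is 1-strongly convex. The point $t$ is the maximizer defining $\psi(x)$ exactly when $2x$ is a subgradient of $\omega(t)+t^2$ at $t$. Thus each $t$ is the maximizer for
$$x(t)=t\ \ (t\le-r),\qquad x(t)=\tfrac{t-r}2\ \ (-r<t\le t_0),\qquad x(t)=\tfrac t2\ \ (t>t_0), \tag{3}$$
and $t_0$ is the maximizer for the remaining $x$. Substitution gives
$$\psi(x)=\begin{cases}-\frac12,&x\le-r,\\ -\frac12+\frac12(x+r)^2,&-r\le x\le\frac{t_0-r}2,\\ -\frac\kappa2+\frac14t_0^2-\frac12(t_0-x)^2,&\frac{t_0-r}2\le x\le\frac{t_0}2,\\ -\frac\kappa2+\frac12x^2,&x\ge\frac{t_0}2.\end{cases} \tag{4}$$
Hence $\Psi$ is $C^1$, and $\nabla^2\Psi$ equals $1,2,0,2$ in the four regions. Also $\psi\ge-\frac12$, so the constant $-1$ is admissible. Thus $-1\le U\le\psi(0)\le-\kappa/2$, and $\rho\le2(\kappa+\psi(0))_+=\rho_0$.

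Let $b=2/\sqrt{4+\pi^2}$ and $a=\pi b/2$, so that $a^2+b^2=1$. We claim that
$$\rho=\rho_0\quad\text{whenever}\quad\min\{r,(r+t_0)/2\}\ge b. \tag{5}$$
With $W$ from Lemma 8, put
$$w(z)=a^2W\Big(\frac{z+r}a\Big)+\frac12\min\{b,(b-x-r)_+\}^2.$$
Then $w\ge0$, $w=\frac12$ on $\mathcal S$, and $w=0$ for $x+r\ge b$. Moreover,
$$\nabla^2w\le\mathbf 1\{x+r<b\}+\mathbf 1\{0<x+r<b\}\le\nabla^2\Psi.$$
So $\Psi-w$ is admissible and equals $\psi(0)$ at the origin. This proves (5).

Suppose $\kappa\le1-2b^2=\frac{\pi^2-4}{\pi^2+4}$. Then
$$\frac{r+t_0}2=\frac{1-\kappa}{2r}+\frac r4\ge\sqrt{\frac{1-\kappa}2}\ge b,$$
so $\rho=\rho_0$ for all $r\ge b$. This covers $r^2\ge2(1-\kappa)$, and $\rho_0<\kappa$ for smaller $r$. The formula for $r_*$ follows. If $\kappa\le\frac13$ and $r<b$, then $r^2<\frac13$ and $\rho=\rho_0=0$. ∎

### A.3 Proofs of Corollaries 6 and 7

Let $W_2(z)=W(\sqrt2(z+r))$. Every admissible $u$ satisfies
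$$\Psi-u\ge W_2. \tag{6}$$
Indeed, on $\{W_2>0\}\setminus\mathcal S$ we have $\nabla^2W_2=2\ge\nabla^2\Psi$. So $u+W_2-\Psi$ is subharmonic there. It is bounded above and nonpositive at every finite boundary point, and (6) follows from the Phragmén–Lindelöf maximum principle.

*Corollary 6.* Take $r^2=2(1-\kappa)<8/\pi^2$, so that $t_0=0$. Let $u$ attain $U$ (Lemma 13), and put $w=\Psi-u\ge0$. By (4), $w$ is superharmonic on the strip $-r/2<x<0$. Since $r/\sqrt2<2/\pi$, (6) makes $w$ positive somewhere in the strip, and hence throughout it.

The minimum principle on the annulus $r/8<|z+r/4|<r/4$ now gives $w(z)\ge c\log\frac{r/4}{|z+r/4|}$ there. So the mean of $w$ over a small circle $|z|=\varepsilon$ is at least $c\varepsilon$. Since $w-|z|^2/2$ is superharmonic, this mean is at most $w(0)+\varepsilon^2/2$. Therefore $w(0)>0$, which means $\rho(\kappa,r)<\kappa$.

Now let $r_j\downarrow r$, with extremal functions $u_j$. Applying Lemma 13 to $u_j(z-r_j+r)$ at $z_j=r_j-r$ gives $\limsup_j\rho(\kappa,r_j)\le\rho(\kappa,r)<\kappa$. Thus $r_*>r$. ∎

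*Corollary 7.* For $\kappa=1$ we have $\psi(0)=-\frac12$, so (6) gives $\rho\le1-2W(\sqrt2r)=\Gamma(\sqrt2r)$. The function $-\frac12+\frac{y^2}2-W(z+r)$ is admissible, which gives $\rho\ge\Gamma(r)$. Finally, $\Gamma(x)<1$ exactly when $x<2/\pi$. ∎

**Lemma 8.** *Let $\Omega=\{|y|<1,\ x<\frac2\pi(1-y\operatorname{artanh}y)\}$. There is a continuous $W:\mathbb C\to[0,1]$ such that:*

1. *$\{W>0\}=\Omega$, and $W=\frac12$ on $(-\infty,0]$;*
2. *$\nabla^2W\le\mathbf 1_\Omega$, with equality off $(-\infty,0]$;*
3. *$1-2W(x)=\Gamma(x)$ for $x>0$.*

*Proof.* On the quadrant $\{\operatorname{Re}h>0,\operatorname{Im}h<0\}$, let
$$Z(h)=\frac2\pi\int_0^1\frac{t^2\,dt}{h^2+t^2}=\frac2\pi\Big(1-h\arctan\frac1h\Big).$$
Then $\operatorname{Im}Z>0$, and $Z$ extends continuously to the closed quadrant as a map into the Riemann sphere. Its boundary values are as follows.

- For $h>0$, $Z$ decreases from $2/\pi$ to $0$.
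- For $h=-iy$ with $0<y<1$, $Z=\frac2\pi(1-y\operatorname{artanh}y)+iy$.
- For $h=-iy$ with $y>1$, $Z$ increases from $-\infty$ to $0$.

So $Z$ maps the boundary bijectively onto that of $\Omega^+=\Omega\cap\{y>0\}$. By the argument principle applied to $1/(Z+i)$, it maps the quadrant conformally onto $\Omega^+$. Its inverse $h(z)$ is $O(|z|^{-1/2})$ near $0$.

Put $v(z)=\operatorname{Re}\int_0^zh$. Then $v_x=\operatorname{Re}h>0$ and $v_y=-\operatorname{Im}h>0$ in $\Omega^+$. On the negative axis $v=0$, and on $(0,2/\pi)$ we have $v>0$ and $v_y=0$. On the curved boundary $\nabla v=(0,y)$. Also $v(2/\pi)=\int_0^\infty Z(h)\,dh=\frac12$.

Define $W=\frac12+\frac{y^2}2-v$ on the closure of $\Omega^+$, reflect it evenly in $y$, and extend it by zero. Both $W$ and its gradient vanish on the curved boundary. Since $W_x<0$ in $\Omega^+$ and $v\ge0$, we have $0<W\le1$ in $\Omega$. The only singular part of $\nabla^2W$ lies on the negative axis. It is negative because $W_y(x,0+)<0$ there, and the bound on $h$ excludes an atom at $0$.

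Finally, $1-2W(x)=2\int_0^xh$. With $h=\cot\varphi$ we have $x=\frac2\pi(1-\varphi\cot\varphi)$, and differentiation gives $d\Gamma=2\cot\varphi\,dx$. Since $\Gamma(0+)=0$, item 3 follows. ∎

## B Theorem 1

*Proof.* Put $K-s$ Gaussian arms at $-\Delta$, and put the other $s$ arms either all at $0$ or all at $(sN)^{-1/2}$. The two instances have Kullback–Leibler divergence $\frac12$, so Le Cam's two-point bound gives $R\ge c/(sN)$.

If $\Delta>\sigma$, then $\sigma<1$ and $\lambda>L=\log K$. The second term of the theorem is then at most $1/s$, and we are done. So assume $\Delta\le\sigma$, and set
$$d=\lceil8L\rceil,\qquad p=\min\Big\{\frac34,\frac{100s}K\Big\},\qquad\varepsilon=\frac\sigma{2200d^2}\min\Big\{1,\frac Kse^{-26\lambda}\Big\}.$$
Let $\theta_0=\sigma/2$, $\theta_1=\theta_0+\varepsilon$ and $J=[-\Delta,\theta_0-\Delta]$. Take the signed measure $w$ on $J$ from Lemma 10.

The identity $T_d'(\cosh a)=d\sinh(da)/\sinh a$ gives $T_d'(1+v)\le d^2e^{d\sqrt{2v}}$ for $v\ge0$. Using $d\le9L$ and $\varepsilon\le\sigma/(8d^2)$, we obtain
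$$\|w\|\le\frac{4\varepsilon d^2}\sigma\exp\Big(d\sqrt{8(\Delta+\varepsilon)/\sigma}\Big)\le\frac{11\varepsilon d^2}\sigma e^{26\lambda}\le\frac1{2p}.$$
The positive and negative parts $w^\pm$ have equal mass. With $q=1-p-p\|w\|/2\ge0$, the measures
$$G_0=p\delta_{\theta_0}+pw^++q\delta_{-\Delta},\qquad G_1=p\delta_{\theta_1}+pw^-+q\delta_{-\Delta}$$
are therefore probability distributions on $[-\sigma,\sigma]$. Their moments agree up to order $d$.

Give an arm of mean $\mu$ rewards in $\{-1,1\}$, which are 1-sub-Gaussian. Relative to the uniform law, its samples have density $\prod_j(1+\mu X_j)=\sum_{I\subseteq[N]}\mu^{|I|}\prod_{j\in I}X_j$. These products are orthonormal. So the laws of one arm's samples under $\mu\sim G_0$ and $\mu\sim G_1$ satisfy
$$\mathrm{TV}^2\le\sum_{d<k\le N}\binom Nk\sigma^{2k}.$$
The sum is empty if $L=N$. Otherwise it is at most $\sum_{k>d}(eL/k)^k\le K^{-8}$. For $K$ independent arms, the total variation distance is thus at most $K^{-3}$.

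Chebyshev's inequality gives $\mathbb P(\mathrm{Bin}(K,p)<s)\le\frac18$. Lemma 9 now yields $R\ge\varepsilon^2/32$, which is the second term because $N\sigma^2/d^4\ge cL^{-3}$. ∎

**Lemma 9.** *For $j=0,1$, draw the $K$ means i.i.d. from a law with mass $p$ at $\theta_j$ and all other mass on $(-\infty,\theta_j-\Delta]$. Suppose $\mathbb P(\mathrm{Bin}(K,p)<s)\le\frac18$ and the two laws of the data have $\mathrm{TV}<\frac12$. Then every estimator has MSE at least $(\theta_1-\theta_0)^2/32$ on one of the resulting instances in $\mathcal C(s,\Delta)$.*

*Proof.* Suppose not, and guess the $\theta_j$ nearest to the estimate. By Markov's inequality, the guess is wrong with probability at most $\frac18+\frac18$ under either prior. This forces $\mathrm{TV}\ge\frac12$. ∎

**Lemma 10.** *Let $J$ be a compact interval, $\tau$ the increasing affine map from $J$ onto $[-1,1]$, and $\max J<\theta_0<\theta_1$. There is a signed measure $w$ on $J$ with $\int P\,dw=P(\theta_1)-P(\theta_0)$ for all polynomials of degree at most $d$, and with total variation norm $\|w\|=T_d(\tau(\theta_1))-T_d(\tau(\theta_0))$.*

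*Proof.* Let $x_0>\dots>x_d$ be the points of $J$ where $T_d(\tau(x_j))=(-1)^j$, and let $l_j$ be their Lagrange polynomials. Take $w=\sum_j(l_j(\theta_1)-l_j(\theta_0))\delta_{x_j}$. Each $(-1)^jl_j$ increases to the right of $J$, so $\|w\|=\int T_d\circ\tau\,dw$. ∎

## C CHAVER's Theorem 2

*Proof.* Set $\hat\xi=-\infty$ if $d=0$. The squared error is at most
$$(\hat\xi-\theta)_+^2+(\hat\mu^{\mathcal H}-\theta)_+^2+\min\{(\theta-\hat\xi)_+,(\theta-\hat\mu^{\mathcal H})_+\}^2. \tag{7}$$
Write $x_i=(\mu_i-\xi)/\sigma$ and $p_i=\mathbb P(\hat\mu_i^{(1)}\ge\xi-\sigma)$. By independence of the blocks,
$$\mathbb EV(\xi,D)=\sum_ip_if_D(x_i).$$
This is nonpositive for $\xi\ge\theta$. Summing Lemma 12 over the grid gives
$$\mathbb E(\hat\xi-\theta)_+^2\le\sum_{\xi\ge\theta}\sum_D\frac{CK^{-7}(\xi-\theta)^2}{(1+(\xi-\theta)/\sigma)^{16}}\le C\sigma^2K^{-5}\le\frac C{KN}.$$
With Lemma 11, this proves the first claim. It also proves the second when $\Delta>4\gamma$.

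Now let $\Delta\le4\gamma$ and $\lambda\ge C\log(K/s)$ with $C$ large. Only the last term of (7) remains. Put
$$\delta=\frac\Delta{25\sigma}=\frac{\lambda^2}{25L^2}.$$
We have $\delta\le1$: if $L=N$ this follows from $\Delta\le1$, and otherwise from $4\gamma\le4\sqrt{30}\,\sigma$. Thus $L\ge\lambda/5$ is large, so $d\ge1$ and $e^{-L/6}\le\frac12$. Also $\delta\ge1/\log^2K\ge12/K$.

Let $c_1=c_0/20$ and $\varepsilon=32\delta(K/s)e^{-c_1\lambda}\le\delta/8$. Choose grid values $D$ and $\xi$ with
$$D\in[\delta/4,\delta/3],\qquad x:=(\theta-\xi)/\sigma\in[\varepsilon,\varepsilon+1/K]\subseteq[0,\delta/4].$$

A suboptimal arm has $x_i\le x-\delta\le-2D$. If $x_i\ge-4$, then (2) gives $|f_D(x_i)|\le8$. If $x_i<-4$, then Lemma 12 gives $p_i|f_D(x_i)|\le1$.

An optimal arm has $x_i=x$ and $p_i\ge1-e^{-L/6}\ge\frac12$. Since $m\ge c_0L$,
$$T_m(1+D/2)\ge\tfrac12(1+\sqrt D)^m\ge\tfrac12e^{m\sqrt D/2}\ge\tfrac12e^{c_1\lambda}\ge2.$$
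As $x\le D$, (2) gives
$$f_D(x)\ge\frac xD\big(T_m(1+D/2)-1\big)\ge\frac{3\varepsilon}{4\delta}e^{c_1\lambda}=\frac{24K}s.$$

Hence $\mathbb EV(\xi,D)\ge12K-8K=4K$, and Lemma 12 gives $\hat\xi\ge\xi$ outside an event of probability $CK^{-7}$. On that exceptional event we use Cauchy–Schwarz and the fourth moment bound of Lemma 11. The last term of (7) therefore has expectation at most $2\sigma^2\varepsilon^2+C/(KN)$. Finally,
$$N\sigma^2\varepsilon^2\le CL^{-3}\lambda^4(K/s)^2e^{-2c_1\lambda}\le CL^{-3}e^{-c_1\lambda}.\qquad∎$$

**Lemma 11.** *On every instance, $\|\hat\mu^{\mathcal H}-\theta\|_4^2\le C\log(K)/N$. On $\mathcal C(s,\Delta)$, we have $\mathbb E(\hat\mu^{\mathcal H}-\theta)_+^2\le C/(sN)$. If $\Delta>4\gamma$, then also $\mathbb E(\hat\mu^{\mathcal H}-\theta)^2\le C/(sN)$.*

*Proof.* Let $M=\max_{i,k}|\hat\mu_i^{(k)}-\mu_i|$. Every $i\in\mathcal H$ has $\mu_i\ge\theta-2M-2\gamma$, so $|\hat\mu^{\mathcal H}-\theta|\le3M+2\gamma$. The sub-Gaussian maximal inequality gives the first claim.

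The event $\{\max_i|\hat\mu_i^{(1)}-\mu_i|\le\gamma\}$ has probability at least $1-2K^{-4}$. By the first claim, its complement contributes at most $C/(KN)$. On the event, $\mathcal H$ contains every optimal arm, and it contains no others if $\Delta>4\gamma$. Given the first batch, $\hat\mu^{\mathcal H}$ then has variance at most $1/(sn)$. Its conditional mean is at most $\theta$, with equality if $\Delta>4\gamma$. ∎

**Lemma 12.** *There is a universal $c_0>0$ such that the following holds when $d\ge1$. If $x_i\le-4$, then $p_i|f_D(x_i)|\le1$. If $\xi\ge\theta-\sigma$, then*
$$\mathbb P\big(|V(\xi,D)-\mathbb EV(\xi,D)|>K\big)\le CK^{-7}\big(1+(\xi-\theta)_+/\sigma\big)^{-16}.$$

*Proof.* For $c_0\le1/18$, each block has at least $N/L=\sigma^{-2}$ samples. So $(Z_{i,j}-\mu_i)/\sigma$ is 1-sub-Gaussian. Each factor of the product in Step 4 thus has $L^{16}$ norm at most $|x_i|+C_1$, for a universal $C_1\ge5$. Choose $c_0\le1/18$ so that
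$$4c_0\log(|x|+C_1)\le\frac{1+(|x|-1)_+^2}{96}\quad\text{for all }x.$$

Suppose $x_i\le1$, and put $v=(|x_i|-1)_+^2$. Since $n\ge N/3$ and $m+1\le4c_0L$,
$$p_i\le e^{-Lv/6},\qquad(|x_i|+C_1)^{m+1}\le e^{L(1+v)/96}.$$
For $v\ge9$, the product of these bounds is at most $1$. This is the first claim.

The same bounds show that the $i$-th summand $V_i$ satisfies
$$(1+|x_i|)\|V_i\|_{16}\le p_i^{1/16}(|x_i|+C_1)^{m+1}\le K^{1/96}.$$
If $\xi\ge\theta-\sigma$, every arm has $x_i\le1$ and $|x_i|\ge(\xi-\theta)_+/\sigma$. The Marcinkiewicz–Zygmund inequality gives $\|V-\mathbb EV\|_{16}\le C\sqrt K\max_i\|V_i\|_{16}$. Markov's inequality completes the proof. ∎

## D SPM's Theorem 4

We work with the sufficient statistics $Y_i$ in the rescaled units. Squared errors must be multiplied by $\ell/N$ to return to the original units. For complex $z$, let $\phi_z(t)=\sqrt{\ell/2\pi}\,e^{-\ell(t-z)^2/2}$. For a measure $G$, let $\phi_G=\int\phi_x\,dG(x)$. We use (3) and (4), which do not depend on the theorem.

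### D.1 Lower bound

Fix $\eta>0$, and set
$$\varepsilon=K^{-\rho/2-\eta},\qquad p=\tfrac34K^{\kappa-1},\qquad\beta=(K\ell)^{-1/2}.$$
Let $H$ have density $e^{x+r}$ on $\mathcal S$, and let $q=p\phi_0+\frac18\phi_H$. Restricting $H$ to the interval of length $1/\ell$ ending at $\min(t,-r)$ shows that
$$Kq(t)\ge c\,\ell^{-1}e^{-2|t|}K^{\omega(t)}. \tag{8}$$

We claim that for large $K$ there is a finitely supported signed measure $w$ on $\mathcal S$ with
$$\|w\|\le\tfrac1{16},\qquad\|p(\phi_\varepsilon-\phi_0)-\phi_w\|_{L^2(1/q)}<\beta. \tag{9}$$
Suppose this fails for infinitely many $K$. Hahn–Banach separation then gives a nonzero $g\in L^2(q)$ such that $F(z)=\int g\phi_z$ satisfies
$$p\big(F(\varepsilon)-F(0)\big)\ge\tfrac1{16}\sup_{\mathcal S}|F|+\beta\|g\|_{L^2(q)}.$$
Scale $g$ so that the right side equals $1/K$. Then
$$F(\varepsilon)-F(0)\ge K^{-\kappa},\qquad\sup_{\mathcal S}|F|\le16/K,\qquad\int g^2Kq\le\ell.$$
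The function $F$ is entire. By Cauchy–Schwarz, (8) and the strong convexity of $\omega(t)+t^2$,
$$|F(z)|^2\le C\ell^3K^{y^2}\int e^{2|t|}K^{-\omega(t)-(t-x)^2}dt\le K^{2\Psi(z)+o(1)},$$
locally uniformly in $z$. Lemma 13, applied to $\log_K|F|$, gives $\max_{|z|\le2/\ell}|F|\le K^{U+o(1)}$. Cauchy's estimate now yields
$$K^{-\kappa}\le\varepsilon\ell K^{U+o(1)}\le K^{-\kappa-\eta+o(1)}.$$
This contradiction proves (9).

Since $\int q\le1$, (9) implies $|w(\mathcal S)|\le\beta$. The measure $\tilde w=w-w(\mathcal S)H$ therefore has total mass zero and norm at most $\frac18$. Because $\|\phi_H\|_{L^2(1/q)}\le\sqrt8$, it satisfies the second inequality of (9) with $4\beta$ in place of $\beta$. Put $a=1-p-\|\tilde w\|/2\ge\frac18$ and
$$G_0=p\delta_0+\tilde w^++aH,\qquad G_1=p\delta_\varepsilon+\tilde w^-+aH.$$
Then $\phi_{G_0}\ge q$, so $\chi^2(\phi_{G_1}\|\phi_{G_0})\le16/(K\ell)$. The $K$-fold products thus have total variation distance $o(1)$. Also $\mathbb P(\mathrm{Bin}(K,p)<s)\to0$. Lemma 9 gives $NR_G\ge\ell\varepsilon^2/32$, and $\eta$ was arbitrary. ∎

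### D.2 Upper bound

**Reductions.** By translation, assume $\theta=0$. Clipping bounds the fourth moment of the error by a constant, which settles the case $\rho=0$. So assume $\rho>0$.

For $r=\sqrt2$, the harmonic function $-\frac\kappa2-\frac12\operatorname{Re}z^2$ is admissible, as one sees by taking $t=0$ in the definition of $\psi$. Hence $\rho(\kappa,\sqrt2)=\kappa$, the largest possible value. Since the classes are nested, we may assume $r\le\sqrt2$.

Let $t_1=\max\{\sqrt{2\kappa},\sqrt2-r\}$. Then
$$\omega(t)\ge0\ \ (t\le t_1),\qquad t_1^2-t^2\le\omega(t)\le0\ \ (t\ge t_1). \tag{10}$$
Only the bound $t_1^2-t^2\le\omega(t)$ needs an argument. It follows from the second branch of $\omega$ if $t_1=\sqrt{2\kappa}$, and from the first branch if $t_1=\sqrt2-r\ge r$.

The remaining case is $\sqrt{2\kappa}<\sqrt2-r<r$, and we show that it cannot occur. We have $2\kappa+2\psi(0)=\max_t\{2\kappa-\omega(t)-t^2\}$. The expression in braces is nonpositive for $t\ge\sqrt{2\kappa}$, by the second branch. For smaller $t$ it is at most $2\kappa-1+\frac12(t+r)^2-t^2$, which increases up to $t=r$ and is negative at $t=\sqrt{2\kappa}$. This would give $\rho=0$.

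**No plausible vector has a small maximum.** Fix $0<\eta<\rho/12$, and let $\varepsilon=K^{-\rho/2+6\eta}$. Suppose that the true vector $\mu$ is plausible, and that so is some $\mu'$ with $\max_i\mu_i'\le-\varepsilon$. We derive a contradiction for large $K$, uniformly over the class.

Write $\Lambda=\Lambda_\mu$ and $\Lambda'=\Lambda_{\mu'}$. Let the number of optimal arms be $as$, where $a\ge1$. With $g$ from Lemma 15 and $\rho/2=\kappa+U$,
$$\int g\,d(\Lambda-\Lambda')\ge as\,\varepsilon K^{U-\eta}-CK^{2\eta}\ge caK^{5\eta}. \tag{11}$$

The density of $\Lambda$ is at most $2a\sqrt\ell\,K^{\omega(t)}$. Cut $(-\infty,t_1]$ into cells $J=(t-1/\ell,t]$. On this half-line $\omega$ is Lipschitz and nonnegative. By plausibility of both vectors, every interval $I\subseteq J$ satisfies
$$|\Lambda(I)-\Lambda'(I)|\le4\ell\big(\sqrt{\Lambda(I)}+\ell\big)\le Ca\ell^2K^{\omega(t)/2}.$$
Integration by parts and Lemma 15 give
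$$\Big|\int_Jg\,d(\Lambda-\Lambda')\Big|\le\Big(|g(t)|+\int_J|g'|\Big)\sup_{I\subseteq J}|\Lambda(I)-\Lambda'(I)|\le\frac{Ca\ell^2K^{3\eta}}{1+t^2}.$$
So all cells together contribute at most $Ca\ell^3K^{3\eta}$.

The last cell $J_1=(t_1-1/\ell,t_1]$ has $\Lambda'(J_1)\le Ca\ell^2$, since $\omega(t_1)=0$. For $x\le0$, $t'\in J_1$ and $t\ge t_1$, we have $\phi_x(t)\le\phi_x(t')K^{(t_1^2-t^2)/2}$. By (10), both $\Lambda'$ and $\Lambda$ therefore have density at most $Ca\ell^3K^{\omega(t)/2}$ beyond $t_1$. This region also contributes at most $Ca\ell^3K^{3\eta}$, and the total contradicts (11).

**Conclusion.** By Lemma 16 and a union bound, with probability $1-O(K^{-4})$ the vector $\mu$ is plausible and $|\max_iY_i|\le4$. On this event SPM returns a value in $[-\varepsilon,0]$. The fourth moment bound handles the complement, so
$$N\cdot\mathrm{MSE}\le\ell(\varepsilon^2+CK^{-2}).$$
Since $\eta$ was arbitrary, the theorem follows. ∎

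### D.3 Lemmas

**Lemma 13.** *Let $u_j$ be subharmonic on $\mathbb C$. Suppose $u_j\le\Psi+o(1)$ locally uniformly and $u_j\le-1+o(1)$ uniformly on $\mathcal S$. Then $\limsup_ju_j(z_j)\le U$ whenever $z_j\to0$. Moreover, the supremum defining $U$ is attained.*

*Proof.* We use the following standard result (Ransford, 1995, Theorem 3.4.3). If subharmonic functions $u_j$ are locally uniformly bounded above, then the upper semicontinuous regularization $u$ of $\limsup_ju_j$ is subharmonic. If $u\le a$ on an open set, then $u_j\le a+o(1)$ uniformly on its compact subsets.

Here $u\le\Psi$ by continuity of $\Psi$, and $u\le-1$ on $\mathcal S$ by Lemma 14. So $u$ is admissible. Upper semicontinuity at $0$ now gives $\limsup_ju_j(z_j)\le u(0)\le U$. Applying this to a maximizing sequence proves the last claim. ∎

**Lemma 14.** *Let $u$ be subharmonic on $\mathbb C$, $x_0\in\mathcal S$ and $M\ge0$. If $u\le a$ on $\mathcal S$ and $u\le a+M$ on the disc $|z-x_0|\le1$, then $u(z)\le a+CM|z-x_0|^{1/2}$ on that disc.*

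*Proof.* On the disc slit along $\mathcal S$, the function $\frac4\pi\operatorname{Re}\arctan\sqrt{z-x_0}$ is bounded and harmonic. Except at $x_0-1$, its boundary values are $0$ on the slit and $1$ on the circle. Apply the maximum principle. ∎

**Lemma 15.** *Fix $0<\eta<1$. For large $K$ and every $0<\varepsilon\le1$, there is a real $C^1$ function $g$ with*
$$|g(t)|+|g'(t)|\le\frac{K^{3\eta-\omega(t)/2}}{1+t^2}$$
*such that $F(x)=\int g\phi_x$ satisfies $F\le0$ on $(-\infty,-\varepsilon]$, $|F|\le CK^{-1+2\eta}$ on $\mathcal S$, and $F(0)\ge\varepsilon K^{U-\eta}$.*

*Proof.* **Step 1: smoothing.** Let $u$ attain $U$. After replacing it by $\max\{u(z),u(\bar z),-1\}$, we may assume it is symmetric and locally bounded. Let $u_\tau$ be its convolution with a smooth radial probability density supported in $|z|\le\tau$. Put $v=(1-\eta)u_\tau-\eta$, which is smooth and subharmonic. For small $\tau$, independent of $K$, it has three properties.

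- $v(0)\ge U-\eta$, by the submean inequality and $U\le0$.
- $v\le-1+\eta$ within distance $\tau$ of $\mathcal S$. This follows from Lemma 14, since $\Psi$ is bounded within distance $1$ of $\mathcal S$.
- $v(\zeta)\le\Psi(z)-\eta y^2/2+\eta$ whenever $|\zeta-z|\le\tau/(1+|z|)$. This follows from $u_\tau\le\Psi+C\tau^2$, $\psi\ge-\frac12$ and $|\nabla\Psi(z)|\le C(1+|z|)$.

**Step 2: an entire function.** We use Hörmander (1990, Theorem 4.4.2). For subharmonic $\Phi$ on $\mathbb C$ and $f\in L^2(e^{-\Phi})$, the equation $\bar\partial\alpha=f$ has a solution with
$$\int|\alpha|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}.$$
Let $\chi$ be a fixed smooth cutoff that equals $1$ near $0$ and has compact support in $\{v>v(0)-\eta\}$. Take $f=\bar\partial\chi$ and $\Phi=\ell v+2\log|z|$. The solution $\alpha$ is holomorphic near $0$, and the singular weight forces $\alpha(0)=0$. So $P=\chi-\alpha$ is entire, $P(0)=1$, and
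$$\int|P|^2K^{-v}(1+|z|^2)^{-3}\le CK^{\eta-v(0)}.$$
Replacing $P(z)$ by $\frac12\big(P(z)+\overline{P(\bar z)}\big)$ preserves these facts and makes $P$ real on $\mathbb R$. Define
$$F(z)=(z+\varepsilon)K^{v(0)}P(z)^2\Big(\frac{\sin z}z\Big)^{12}.$$
The sign condition and the bound on $F(0)$ are immediate. The submean inequality for $|P|^2$ on the disc of radius $\tau/(1+|z|)$ about $z$ gives
$$K^{v(0)}|P(z)|^2\le C(1+|z|)^8K^{\eta+\sup v},$$
where the supremum is over that disc. Step 1 now yields the bound on $\mathcal S$, and also
$$|F(z)|\le C(1+|z|)^{-3}e^{12|y|}K^{\Psi(z)-\eta y^2/2+2\eta}. \tag{12}$$

**Step 3: inversion.** Define
$$g(t)=\sqrt{\frac\ell{2\pi}}\int_{\mathbb R}F(x+iy)\,e^{\ell(x+iy-t)^2/2}\,dy.$$
By (12) and Cauchy's theorem, the integral converges and does not depend on $x$. It is real by symmetry. Choose $x=x(t)$ from (3), so that $\psi(x)+\frac12(x-t)^2=-\omega(t)/2$ and $1+|x|\asymp1+|t|$. Then (12) gives the bound on $g$. It also gives the bound on $g'$, because differentiating the integrand in $t$ costs a factor of at most $C\ell(1+|z|)$.

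Finally, for any real $x$,
$$g(t)\phi_x(t)=\frac\ell{2\pi}\int F(x+iy)\,e^{-\ell y^2/2}\,e^{i\ell y(x-t)}\,dy.$$
The left side is integrable in $t$, so Fourier inversion gives $\int g\phi_x=F(x)$. ∎

**Lemma 16.** *For large $K$, the true mean vector is plausible with probability at least $1-K^{-4}$.*

*Proof.* For a fixed interval $I$, Bernstein's inequality gives $\big|\sqrt{\hat\Lambda(I)}-\sqrt{\Lambda_\mu(I)}\big|\le C\sqrt\ell$ with probability at least $1-K^{-6}$. Partition $\mathbb R$ into $K$ intervals of $\Lambda_\mu$-mass $1$, and take a union bound over the at most $K^2$ unions of consecutive pieces. Every interval lies between two such unions, the smaller possibly empty, whose masses differ by at most $2$. Its deviation is therefore at most $C\sqrt\ell+\sqrt2\le\ell$. ∎
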